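# The Speed of Conjugate Gradients Under Random Rounding Errors

Claude

*Autonomous unpublished manuscript*

The conjugate gradient method for a positive definite system is studied in a normwise model of rounding, in which the computed scalars and vectors carry independent, uniformly distributed errors of relative size $u$. For every starting vector, with high probability, the computed residual decreases as fast as the best polynomial on the spectrum thickened by $u$, and no faster. The residual and the thickness are determined up to a fixed power of $N$, where $N$ bounds the order, the number of steps, the condition number and the reciprocal gap between distinct eigenvalues. It is assumed that $u$ lies below a fixed power of $1/N$. The lower bound is a converse, in this model, to Greenbaum's theorem. It determines the number of digits needed for finite termination up to a multiple of $\log N$.

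## 1. Introduction

In exact arithmetic the conjugate gradient method (cg-method) solves a positive definite system in at most $m$ steps, where $m$ is the number of distinct eigenvalues. On a machine it may take many more. Hestenes and Stiefel[1] counted stability among the requirements for a machine method. They followed the loss of orthogonality between consecutive residuals, and proposed to control it by the choice of the starting vector.

Behind their discussion lies a basic question. Given the matrix, the start and the number of digits, how fast does the computed residual decrease? An analysis that assumes only bounds on the errors cannot show that a delay must occur, since the errors might all vanish. We answer the question for the random errors described in section 2. With $N$ as above and $u$ below a fixed power of $1/N$, the results are these.

(a) With high probability, each eigenvalue, even a simple one, acts as an interval of length about $u$. This gives upper *and lower* bounds for the residual at every step up to the $N$th. They differ only by powers of $N$ in the length of the intervals and in the size of the residual.

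(b) The number of digits needed for termination at step $m$ is given, up to a multiple of $\log N$, by an explicit function of the spectrum. To this accuracy the best start saves at most half of the digits needed by a start with equal components.

(c) For each $\alpha<\frac12$ there are matrices of condition number $\kappa$, with order proportional to $\log^2\kappa$, on which the method needs $\kappa^\alpha$ steps with high probability. Here the number of digits is a multiple of $\log\kappa$, and half of them are required in the residual.

The model is an idealization. Nothing is asserted about a deterministic rounding rule or about purely componentwise errors. The exponents of $N$ are absolute but are not computed, so the theorems do not give numerical predictions at a particular word length.

The principal results are stated in section 3. The lower bound rests on the following picture. The component of the normalized residual in an eigenspace rises, falls and rises again. Each peak uses up one zero of the residual polynomial. Random errors keep the troughs from going much below $\sqrt u$, and this prevents a zero from gaining much more than a factor $u$. The difficulty is that the coefficients of the method depend on the errors. We overcome it by varying the component while all coefficients are held fixed. The resulting changes in the inner products can be absorbed by their own rounding errors.

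The theory of upper bounds is due to Paige[2] and Greenbaum.[3] Greenbaum showed that a perturbed computation is an exact one for a larger matrix whose eigenvalues lie in small intervals about the given ones. Her bound on their length is a fractional power of $u$. Greenbaum and Strakoš[4] observed in experiments that exact computations with eigenvalues spread through tiny intervals predict the actual convergence. Statement (a) is a form of that observation. Its upper half is obtained in section 5 by iterating a construction of Paige.[5] Its lower half is the main contribution here; we know of no earlier lower bound of this kind for each matrix and typical errors.

Musco, Musco and Sidford[6] found spectra with few points for which the polynomial bound requires a power of $\kappa$ steps. That is a limitation of the bound, and does not by itself limit the method. Sinha[7] gives a sufficient precision and a two-dimensional worst-case example. Šimonová and Tichý[8] exhibit inputs on which floating-point Lanczos computations are exact. The start used in section 9 is related to that of Scott.[9] The identity (6:6) is of a type familiar in the theory of integrable maps,[10] and the averaging in section 7.1 is in the spirit of Wegner's estimate.[11]

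[1] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Research NBS **49**, 409–436 (1952), especially section 8.

[2] C. C. Paige, Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem, Linear Algebra Appl. **34**, 235–258 (1980).

[3] A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, Linear Algebra Appl. **113**, 7–63 (1989).

[4] A. Greenbaum and Z. Strakoš, Predicting the behavior of finite precision Lanczos and conjugate gradient computations, SIAM J. Matrix Anal. Appl. **13**, 121–137 (1992).

[5] C. C. Paige, An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process, SIAM J. Matrix Anal. Appl. **31**, 2347–2359 (2010).

[6] C. Musco, C. Musco and A. Sidford, Stability of the Lanczos method for matrix function approximation, Proc. SODA (2018).

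[7] M. Sinha, Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model, arXiv:2609.08066.

[8] D. Šimonová and P. Tichý, When does the Lanczos algorithm compute exactly?, arXiv:2106.02068.

[9] D. S. Scott, How to make the Lanczos algorithm converge slowly, Math. Comp. **33**, 239–247 (1979).

[10] Yu. B. Suris, A discrete-time Garnier system, Phys. Lett. A **189**, 281–289 (1994).

[11] F. Wegner, Bounds on the density of states in disordered systems, Z. Phys. B **44**, 9–15 (1981).

## 2. Notations and Terminology

The system is $Ax=f$, where $A$ is real, symmetric, positive definite and of order $n$. It is scaled so that its distinct eigenvalues are $\lambda_1<\dots<\lambda_m=1$. Their multiplicities are arbitrary, and $E_\nu$ denotes the orthogonal projection on the eigenspace of $\lambda_\nu$. Throughout, $N\ge2$ is an integer such that

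$$n\le N,\qquad \lambda_1\ge 1/N,\qquad \lambda_{\nu+1}-\lambda_\nu\ge 1/N. \tag{2:1}$$

The *start* is the vector $r=f-Ax_0$, scaled so that $|r|=1$. It is called *flat* if the lengths $|E_\nu r|$ are all equal.

The *perturbed cg-method* is the routine

$$\begin{aligned}
r_0&=r+ug_0,\qquad b_{-1}=0,\\
p_k&=r_k+b_{k-1}p_{k-1}+u|r_k|g_k',\\
a_k&=(1+u\xi_k)\,|r_k|^2/(p_k,Ap_k),\\
r_{k+1}&=r_k-a_kAp_k+u|r_k|g_{k+1},\\
b_k&=(1+u\xi_k')\,|r_{k+1}|^2/|r_k|^2 .
\end{aligned}\tag{2:2}$$

The numbers $\xi_k,\xi_k'$ and the coordinates of $g_k,g_k'$ are the *error variables*. They are independent and uniformly distributed on $[-1,1]$. We disregard the null event that some $r_k$ or $p_k$ vanishes.

Put $\omega_\nu=|E_\nu r|+u$, and define

$$M_k(\eta)=\min_{\deg P\le k,\ P(0)=1}\ \max_\nu\ \max_{|\lambda-\lambda_\nu|\le\eta}\ \omega_\nu|P(\lambda)|, \tag{2:3}$$

where $\lambda$ is real.

We write $X\lesssim Y$, or $X=O(Y)$, if $|X|\le N^{a}Y$ for an absolute constant $a$. Thus **these symbols suppress powers of $N$**. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. The letters $K_0,K_1,\dots$ denote powers of $N$ with absolute exponents. While one of them is being chosen, the suppressed exponents do not depend on it. The bound on $u$ is chosen last, so a quantity $O(u^{1/8})$ may be taken smaller than any prescribed power of $1/N$.

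## 3. Principal Results

**Theorem 3:1.** *There is an absolute constant $c$ with the following property. Suppose that (2:1) holds and $0<u\le N^{-2c}$, and apply (2:2) with any start. Then always*

$$|r_k|\le N^{c}M_k(uN^{c})\qquad(0\le k\le N), \tag{3:1}$$

*and, with probability at least $1-1/N$,*

$$|r_k|\ge N^{-c}M_k(uN^{-c})\qquad\text{for all }0\le k\le N. \tag{3:2}$$

We take $c\ge10$, as we may.

The number $M_k(\eta)$ has a direct meaning. Let $0<\eta\le N^{-c}$. Replace each $\lambda_\nu$ by $N+1$ Chebyshev points of $[\lambda_\nu-\eta,\lambda_\nu+\eta]$, give each of them the starting component $\omega_\nu$, and run the exact cg-method. For $k\le N$ its residual has length $\asymp M_k(\eta)$. This follows from the minimizing property of the method, because the values at these points control a polynomial of degree $N$ on the interval. Theorem 3:1 therefore encloses the perturbed computation between two exact computations of the kind used by Greenbaum and Strakoš.

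The theorem concerns the updated residual. By (3:1) we have $|r_k|\lesssim1$. Hence, if $x_{k+1}=x_k+a_kp_k$, summation in (2:2) gives $f-Ax_k=r_k+O(u)$. Errors made in updating $x_k$ simply add to this difference. Above that level the bounds apply to the true residual.

Next put

$$\chi(\lambda)=\prod_{\nu=1}^m\Big(1-\frac{\lambda}{\lambda_\nu}\Big),\qquad \Gamma=\frac{\max_\nu|\chi'(\lambda_\nu)|}{\min_\nu|\chi'(\lambda_\nu)|}.$$

Let $r^\circ_{m-1}$ be the residual of the exact method at step $m-1$, from the same start; it is zero if that method has already ended. We say that the perturbed method *terminates within $\varepsilon$* if $|r_m|\le\varepsilon|r^\circ_{m-1}|$.

**Theorem 3:2.** *There is an absolute constant $c'$ such that the following holds under the hypotheses of theorem 3:1, for $0<\varepsilon\le N^{-c'}$.*

(i) *From a flat start, the method terminates within $\varepsilon$ if $u\Gamma\le N^{-c'}\varepsilon$. If $u\Gamma\ge N^{c'}\varepsilon$, it fails to do so with probability at least $1-1/N$.*

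(ii) *If $\max(u,u^2\Gamma)\le N^{-c'}\varepsilon$, there is a start from which it terminates within $\varepsilon$. If $\max(u,u^2\Gamma)\ge N^{c'}\varepsilon$, then from each start it fails to do so with probability at least $1-1/N$.*

Up to a multiple of $\log N$, the number of binary digits required is thus $\log_2(\Gamma/\varepsilon)$ for a flat start. For the best start it is the larger of $\log_2(1/\varepsilon)$ and $\frac12\log_2(\Gamma/\varepsilon)$.

**Theorem 3:3.** *For $0<\alpha<\frac12$ there is a constant $C_\alpha$ with the following property. Suppose that*

$$\kappa\ge C_\alpha,\qquad N=\lceil\kappa^2\rceil,\qquad 0<u\le N^{-2c},\qquad C_\alpha\log\kappa\,\log(1/u)\le n\le\kappa,$$

*and that the $n$ eigenvalues of $A$ form a geometric progression from $1/\kappa$ to $1$. Then for each start, with probability at least $1-1/N$, the routine (2:2) satisfies*

$$|r_k|\ge N^{-c}\,(\min_\nu\omega_\nu)\,\exp(-1-C_\alpha k\kappa^{-\alpha})\qquad(0\le k\le N). \tag{3:3}$$

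## 4. Basic Relations in the Perturbed cg-Method

We treat residuals and directions alike. Put $C=A^{1/2}$, $\rho_k=b_0\cdots b_{k-1}$, $\rho_0=1$, $\beta_{-1}=0$, and

$$w_{2k}=\frac{(-1)^kr_k}{\sqrt{\rho_k}},\quad w_{2k+1}=(-1)^k\sqrt{\frac{a_k}{\rho_k}}\,Cp_k,\quad \beta_{2k}=\frac1{\sqrt{a_k}},\quad \beta_{2k+1}=\sqrt{\frac{b_k}{a_k}}. \tag{4:1}$$

Only indices $j\le2N+2$ will be needed. By substitution, (2:2) becomes

$$\beta_jw_{j+1}=Cw_j-\beta_{j-1}w_{j-1}+e_j, \tag{4:2a}$$

$$w_0=r+ug_0,\quad e_{2k}=(-1)^ku|w_{2k}|Cg_k',\quad e_{2k+1}=(-1)^{k+1}u\beta_{2k}|w_{2k}|g_{k+1}, \tag{4:2b}$$

$$|w_{2k+1}|^2=(1+u\xi_k)|w_{2k}|^2,\qquad |w_{2k}|^2=(1+u\xi_k')|w_{2k+2}|^2. \tag{4:2c}$$

**Theorem 4:1.** *For all values of the error variables,*

$$|w_j|^2=1+O(u),\qquad e_j=O(u),\qquad \beta_j\le2,\qquad \beta_{2k}\gtrsim1 .$$

The first relation follows from (4:2b) and (4:2c). Suppose that $\beta_l\le2$ for $l<j$. Then $|e_l|\le4u\sqrt n$ for $l\le j$, and $\beta_j\le4$ by (4:2a). Take the scalar product of (4:2a) at $l$ with $\beta_lw_{l+1}-\beta_{l-1}w_{l-1}$. The result shows that

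$$\beta_l^2-\beta_l(w_l,Cw_{l+1})$$

changes by $O(u)$ from $l-1$ to $l$. This quantity is zero at $l=-1$. Hence $\beta_j^2\le\beta_j+O(u)$, and $\beta_j\le2$.

Finally put $m_j=\beta_j(w_j,C^{-1}w_{j+1})$. The scalar product of (4:2a) with $C^{-1}w_j$ gives $m_j+m_{j-1}=1+O(u)$. Thus $m_{2k}=1+O(u)$, which implies $\beta_{2k}\gtrsim1$. This proves the theorem.

In particular $|r_k|=(1+O(u))\sqrt{\rho_k}$.

Let $J$ be the symmetric tridiagonal matrix, indexed from $0$, with zero diagonal and $J_{j,j+1}=\beta_j$. Let $J_l$ be its leading section of order $l$. Define polynomials by

$$\varphi_0=1,\qquad \beta_j\varphi_{j+1}(z)=z\varphi_j(z)-\beta_{j-1}\varphi_{j-1}(z). \tag{4:3}$$

The polynomial $\varphi_{2k}$ is even, its zeros are the eigenvalues of $J_{2k}$, and $\varphi_{2k}(0)=(-1)^k/\sqrt{\rho_k}$. Therefore

$$\varphi_{2k}(z)=\frac{(-1)^k}{\sqrt{\rho_k}}R_k(z^2),\qquad R_k(\lambda)=\prod_{l=1}^k\Big(1-\frac\lambda{\mu_l}\Big),\quad \mu_l>0. \tag{4:4}$$

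We also use the vectors $\hat w_j=(w_j,0)$ for even $j$ and $\hat w_j=(0,w_j)$ for odd $j$. Consecutive ones are orthogonal. They satisfy (4:2a), with errors of the same length, when $C$ is replaced by

$$\hat C=\begin{pmatrix}0&C\\C&0\end{pmatrix}.$$

## 5. The Upper Bound

Fix $k\ge1$; the case $k=0$ is immediate. Let $Q$ have the columns $q_j=\hat w_j/|\hat w_j|$, $0\le j\le2k$, and put $T=J_{2k+1}$. In this section $X\approx Y$ means that all columns of $X-Y$ except the last are $O(u)$. This relation is preserved on multiplying on the right by an upper triangular matrix of norm $O(1)$. We have $\hat CQ\approx QT$.

Following Paige, write $Q^TQ=I+U+U^T$ with $U$ strictly upper triangular. The first superdiagonal of $U$ vanishes. Hence $UT-TU$ vanishes on and below the diagonal. For $l<j<2k$ its $(l,j)$ entry is $O(u)$, because $(q_l,\hat Cq_j)=(\hat Cq_l,q_j)$. Thus $UT\approx TU$.

Put $S=I-(I+U)^{-1}$ and $Y=Q(I-S)$. Direct multiplication gives

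$$Y^TY=I-S^TS. \tag{5:1}$$

So $\|S\|\le1$. Since $ST-TS=(I-S)(UT-TU)(I-S)$, we obtain $ST\approx TS$, and then $\hat CYS^l\approx YS^lT$ for $0\le l\le2k$.

Let $Z$ be formed by stacking the blocks $Y,YS,\dots,YS^{2k}$. Since $S^{2k+1}=0$, formula (5:1) gives $Z^TZ=I$. The first column of $Z$ is $z_0=(q_0,0,\dots,0)$. If $B_0$ is the direct sum of $2k+1$ copies of $\hat C$, then $B_0Z\approx ZT$.

Let $Z'$ and $F$ consist of the first $2k$ columns of $Z$ and of $B_0Z-ZT$, respectively. The matrix $Z'^TF$ is symmetric. Hence

$$B=B_0-FZ'^T-Z'F^T+Z'(Z'^TF)Z'^T$$

is symmetric, $B=B_0+O(u)$, and the first $2k$ columns of $BZ-ZT$ vanish. The columns of $Z$ are therefore $\varphi_j(B)z_0$.

By (4:4), the vectors $R_l(B^2)z_0$, $l\le k$, are mutually orthogonal and have lengths $\sqrt{\rho_l}$. They are thus the residuals of the exact cg-method for $B^2$ with start $z_0$. The condition number of $B^2$ is $O(1)$, so the minimizing property of that method gives

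$$\sqrt{\rho_k}\lesssim|P(B^2)z_0|\qquad(\deg P\le k,\ P(0)=1).$$

Every eigenvalue of $B^2$ is within $O(u)$ of some $\lambda_\nu$. Integrating the resolvent around the circle $|\lambda-\lambda_\nu|=1/(3N)$ shows that the corresponding spectral projections of $B^2$ and $B_0^2$ differ by $O(u)$. The component of $z_0$ belonging to the $\nu$th cluster is accordingly $O(\omega_\nu)$. This proves (3:1).

## 6. Propagation of a Single Component

The results of this section hold for all values of the error variables. Fix $\nu$ and put

$$\zeta=\sqrt{\lambda_\nu},\qquad y_j=E_\nu w_j .$$

Then

$$\beta_jy_{j+1}=\zeta y_j-\beta_{j-1}y_{j-1}+O(u). \tag{6:1}$$

We measure this sequence by

$$\alpha_j=\big(|y_j|^2+\beta_j^2|y_{j+1}|^2\big)^{1/2},\qquad d_j=\beta_j|y_j||y_{j+1}|+\beta_j^2\big(|y_j|^2+|y_{j+1}|^2\big),$$

with $d_{-1}=0$. If $y^{(s,t]}$ denotes the sequence $y$ set to zero outside $s<j\le t$, then (6:1) gives

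$$\|(J-\zeta)y^{(s,t]}\|\lesssim\sqrt{d_s}+\sqrt{d_t}+u. \tag{6:2}$$

Put $\theta=N^{-10}$. An index $j$ is called *high* if $|y_j|>\theta$, and *low* otherwise.

### 6.1. A comparison formula

For a complex scalar sequence $h$ put

$$s_j=\frac{\big(|h_j|^2+\beta_j^2|h_{j+1}|^2\big)^{1/2}}{\alpha_j},\qquad W_j=\beta_j(h_{j+1}y_j-h_jy_{j+1}).$$

**Theorem 6:1.** *Suppose that $\beta_{j+1}h_{j+2}=zh_{j+1}-\beta_jh_j$, where $|z-\zeta|\le Nu$. Then*

$$|W_{j+1}-W_j|\lesssim u|h_{j+1}|. \tag{6:3a}$$

*If, moreover, $u/\sqrt{d_j}$ is below a suitable fixed power of $1/N$, then*

$$s_{j+1}\le\big(1+O(u/\sqrt{d_j})\big)\big(s_j+30|W_j|/d_j\big). \tag{6:3b}$$

Formula (6:3a) follows on substituting the two recurrences in $W_{j+1}$. For (6:3b), put

$$X=\binom{h_j}{\beta_jh_{j+1}},\qquad Y=\binom{y_j}{\beta_jy_{j+1}},\qquad L=\begin{pmatrix}0&1/\beta_j\\-\beta_j&\zeta/\beta_j\end{pmatrix}.$$

The four vectors $(LX)_aY_b-X_b(LY)_a$ are, up to sign, the four entries of $L$ multiplied by $W_j$. The Frobenius norm of $L$ is at most $5/\beta_j$. Hence

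$$|LX|\,|Y|\le|X|\,|LY|+5|W_j|/\beta_j .$$

We have $|Y|\ge\frac12(|y_j|+\beta_j|y_{j+1}|)$ and $|LY|\ge\frac13(|y_{j+1}|+\beta_j|y_j|)$. It follows that $\beta_j|Y||LY|\ge d_j/6$ and $|LY|\gtrsim\sqrt{d_j}$. Therefore

$$|LX|/|LY|\le s_j+30|W_j|/d_j .$$

The numerator of $s_{j+1}$ is $(1+O(u))|LX|$, and its denominator is $|LY|+O(u)$. This gives (6:3b).

### 6.2. A small component has no peaks

The next theorem is where the particular coefficients of the cg-method matter.

**Theorem 6:2.** *If $-1\le s<t\le 2N$ and all indices in $(s,t]$ are low, then*

$$\max_{s<j\le t}\alpha_j\lesssim\sqrt{d_s}+\sqrt{d_t}+u. \tag{6:4}$$

By (6:2) it suffices to show that

$$\|x\|\lesssim\|(J-\zeta)x\|$$

for every real sequence $x$ supported in $(s,t]$. This inequality is then applied to each coordinate of $y^{(s,t]}$.

Put $z=\zeta+i\theta$ and $G=(z-\hat C)^{-1}$, and define

$$U_j=\hat w_j^TG\hat w_j,\qquad V_j=\beta_j\hat w_j^TG\hat w_{j+1},\qquad V_{-1}=0.$$

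Since $-\operatorname{Im}U_j=\theta|G\hat w_j|^2$, we have $|U_j|\asymp1$. Also $|V_j|\lesssim\beta_j$.

Multiply the recurrence for the $\hat w_j$ first by $\hat w_j^TG$, and then by $(\beta_j\hat w_{j+1}-\beta_{j-1}\hat w_{j-1})^TG$. Using $G\hat C=zG-I$, we obtain

$$\begin{aligned}
zU_j&=1+V_{j-1}+V_j+O(u),\\
z(V_j-V_{j-1})&=\beta_j^2U_{j+1}-\beta_{j-1}^2U_{j-1}+O(u).
\end{aligned}\tag{6:5}$$

Multiply the second equation by $U_j$, insert the first, and sum from $j=0$. The result is

$$V_j(1+V_j)=\beta_j^2U_jU_{j+1}+O(u). \tag{6:6}$$

Put $\ell_j^-=V_{j-1}/U_j$ and $\ell_j^+=V_j/U_j$. For $v=\ell_j^+\hat w_j-\beta_j\hat w_{j+1}$, formula (6:6) gives $v^*Gv=\ell_j^++O(u)$. Hence $\operatorname{Im}\ell_j^+\le O(u)$. The vector $\ell_j^-\hat w_j-\beta_{j-1}\hat w_{j-1}$ gives the same bound for $\ell_j^-$. In particular $|z-\ell_j^\pm|\ge\theta/2$. From (6:5) and (6:6) we now find

$$\ell^-_{j+1}=\frac{\beta_j^2}{z-\ell_j^-}+O(u),\qquad \ell_j^+=\frac{\beta_j^2}{z-\ell_{j+1}^+}+O(u),\qquad z-\ell_j^--\ell_j^+=\frac1{U_j}+O(u). \tag{6:7}$$

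Let $H$ be the section of $z-J$ on $(s,t]$, with $\ell^-_{s+1}$ subtracted from its first diagonal entry and $\ell_t^+$ from its last. Then $\operatorname{Im}H\ge\theta/2$. Every principal submatrix of $H$ therefore has an inverse of norm at most $2/\theta$.

Fix $j$ in $(s,t]$, and consider the block of $H$ preceding $j$. By (6:7), after a diagonal change of size $O(u)$ the pivots of this block, eliminated from the top, are exactly the numbers $z-\ell_l^-$. The change affects its inverse by $O(u)$. Thus the block contributes $\ell_j^-+O(u)$ to the Schur complement at $j$. The block following $j$ likewise contributes $\ell_j^++O(u)$. If a block is empty, its term is already present in $H_{jj}$. The last formula of (6:7) now gives

$$(H^{-1})_{jj}=U_j+O(u).$$

Every eigenvalue of $\hat C$ other than $\zeta$ is at distance at least $1/(2N)$ from $\zeta$. Since $j$ is low, $-\operatorname{Im}U_j\le\theta+8N^2\theta$. There are at most $4N$ indices, so

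$$\frac\theta2\|H^{-1}\|^2\le-\operatorname{Im}\operatorname{tr}H^{-1}\le40N^3\theta .$$

Consequently $\|x\|\le9N^{3/2}\|Hx\|$.

On the other hand, $|\ell^-_{s+1}|\lesssim\beta_s$ and $|\ell_t^+|\lesssim\beta_t$. The numbers $\beta_sx_{s+1}$ (if $s\ge0$) and $\beta_tx_t$ are entries of $(J-\zeta)x$. Hence

$$\|Hx\|\le\theta\|x\|+O(\|(J-\zeta)x\|).$$

Since $9N^{3/2}\theta<\frac12$, the required inequality follows.

## 7. Effect of the Random Errors

Let $\mathcal G$ be the event that every error variable in the range considered lies in $[-1+\theta,1-\theta]$. There are at most $6N^2$ of them, so $\mathcal G$ fails with probability at most $1/(3N)$.

### 7.1. Variation with fixed coefficients

A *history of length $j$* is the list $r_0,p_0,a_0,r_1,b_0,p_1,\dots$, stopped at the vector that determines $\beta_jw_{j+1}$. This vector is $p_k$ if $j=2k$, and $r_{k+1}$ if $j=2k+1$. By (4:1), a history is equivalent to the data

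$$\beta_0,\dots,\beta_{j-1};\qquad w_0,\dots,w_j;\qquad w^+=\beta_jw_{j+1}.$$

It does not contain $\beta_j$. For a history, $\mathcal G$ refers only to the error variables that it involves.

Let $v$ be a fixed unit vector in the range of $E_\nu$. Let $h_0,\dots,h_j,h^+$ be real measurable functions of the scalars of the history. Define $\mathcal T_\tau$ by adding $\tau h_lv$ to each $w_l$ and $\tau h^+v$ to $w^+$, leaving the scalars unchanged. For fixed scalars this is a translation, so it preserves Lebesgue measure on the space of histories. We call an orbit $\tau\mapsto\mathcal T_\tau\mathbf x$ a *line*.

**Theorem 7:1.** *There is a number $\delta\asymp u$ with the following property. Let $\mathcal E$ be a set of histories satisfying $\mathcal G$. Suppose that on $\mathcal E$, for $|\tau|\le\tau_0$, the map $\mathcal T_\tau$ changes $w_0$, each $e_l$ and each $|w_l|^2$ $(l\le j)$ by at most $\delta$. Suppose also that $\mathcal E$ meets every line in a set of values of $\tau$ of measure at most $\mu$. Then $\Pr(\mathcal E)\le\mu/\tau_0$.*

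Solve (4:2b) and (4:2c) for the error variables. By theorem 4:1, each of them changes by $O(\delta/u)$. Choose $\delta/u$ to be a power of $1/N$ that makes these changes less than $\theta$. All error variables then remain in $[-1,1]$.

On the region where this is so, the density $\pi$ of the history is the product of the uniform conditional densities in (2:2). It equals a function of the scalars times a product of powers of the $|w_l|$, and the absolute values of the exponents have sum $O(1)$. Hence $\pi(\mathcal T_\tau\mathbf x)\ge\frac12\pi(\mathbf x)$ for $\mathbf x\in\mathcal E$ and $|\tau|\le\tau_0$. Therefore

$$\tau_0\Pr(\mathcal E)\le\int_{-\tau_0}^{\tau_0}\!\int_{\mathcal E}\pi(\mathcal T_\tau\mathbf x)\,d\mathbf x\,d\tau\le\int\pi(\mathbf x)\,\operatorname{meas}\{\tau:\mathcal T_{-\tau}\mathbf x\in\mathcal E\}\,d\mathbf x\le\mu ,$$

which is the assertion.

### 7.2. Depth of the troughs

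Let $t_1$ be the first high index, or $\infty$ if there is none.

**Theorem 7:2.** *There is a power $K_1$ of $N$ such that, outside a part of $\mathcal G$ of probability at most $1/(3N)$, we have for every $\nu$*

$$d_j\ge u/K_1\qquad(t_1\le j\le2N). \tag{7:1}$$

Suppose that $j$ is the first index at which (7:1) fails. Let $t$ be the last high index not exceeding $j$. Define $h$ by

$$h_l=0\quad(l\le t),\qquad \beta_th_{t+1}=1,\qquad \beta_lh_{l+1}=\zeta h_l-\beta_{l-1}h_{l-1}\quad(l>t),$$

and put $h^+=\beta_jh_{j+1}$. For given $t$ and $j$, the numbers $h_0,\dots,h_j,h^+$ depend only on $\beta_0,\dots,\beta_{j-1}$. In the notation of section 6.1, $W_t=y_t$ and $s_t\le1/\theta$.

We first estimate $h$. For $t<l\le j$ put

$$D_l=\min_{t\le s<l}d_s .$$

Then $D_l\ge u/K_1>d_j$. Apply theorem 6:2 to $(s,j]$, where $s$ attains this minimum. It gives $\alpha_l^2\lesssim D_l$.

If $|W_s|\le2$ for $t\le s<l$, repeated use of (6:3b) gives $s_l\lesssim1/D_l$. Hence

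$$|y_l||h_l|\le\alpha_l^2s_l\lesssim1,\qquad |h_l|\le\alpha_ls_l\lesssim\sqrt{K_1/u}.$$

By (6:3a), $|W_l-y_t|\lesssim\sqrt{K_1u}$, so that $|W_l|\le2$. These estimates therefore hold for all $t<l\le j$ by induction.

Fix in advance an orthonormal basis of eigenvectors of $A$. Some member $v$ of it satisfies $|(y_t,v)|\ge\theta/\sqrt n$. We conclude that a failure within $\mathcal G$ places the history in one of the sets $\mathcal E(t,j,v)$ defined by $\mathcal G$ and the conditions

$$|y_l||h_l|\le K_0,\qquad h_l^2\le K_0K_1/u\qquad(l\le j), \tag{7:2a}$$

$$|h^+(w_j,v)-h_j(w^+,v)|\ge\frac{\theta}{2\sqrt n},\qquad |(w_j,v)(w^+,v)|\le\frac u{K_1}. \tag{7:2b}$$

Here $K_0$ does not depend on $K_1$.

Along a line, the first expression in (7:2b) is a constant, say $\gamma$. The product $(w_j,v)(w^+,v)$ is a product of two linear functions of $\tau$. If $h_jh^+=0$, it is linear with slope $\pm\gamma$. Otherwise it equals

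$$h_jh^+(\tau-\tau_1)(\tau-\tau_2),\qquad |h_jh^+||\tau_1-\tau_2|=\gamma .$$

Its modulus is then at least $\gamma/2$ times the distance from $\tau$ to the nearer root. In either case $\mathcal E(t,j,v)$ meets the line in measure $O(u/K_1)$.

Take $\tau_0=uK_1^{-2/3}$. The map $\mathcal T_\tau$ changes $e_t$ by $\tau v$, and leaves $w_0$ and the other $e_l$ unchanged. By (7:2a) it changes $|w_l|^2$ by at most

$$2K_0\tau_0+\tau_0^2K_0K_1/u\le3K_0K_1^{-1/3}u .$$

For large $K_1$ theorem 7:1 applies, and gives $\Pr\mathcal E(t,j,v)\lesssim K_1^{-1/3}$. The number of triples $(t,j,v)$ is bounded by a power of $N$. A sufficiently large $K_1$ therefore proves the theorem.

### 7.3. Components created by rounding

Put

$$\psi_j=\varphi_j\big(\sqrt{\lambda_\nu+iu}\,\big),$$

with the square root taken near $\zeta$. Given a fixed power $K_2$ of $N$, let $t_0$ be the first index with $|y_{t_0}|\ge K_2u$, or $\infty$ if there is none. Clearly $t_0\le t_1$.

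**Theorem 7:3.** *There is a power $K_3$ of $N$ such that, outside a part of $\mathcal G$ of probability at most $1/(3N)$, we have for every $\nu$*

$$|\psi_l|\le K_3|y_l|/u\qquad\big(l\le\min(t_0,2N)\big). \tag{7:3}$$

Fix a unit vector $v$ in the range of $E_\nu$. The variable $(w_0,v)$ has density $O(1/u)$, so failure at $l=0$ has probability $O(1/K_3)$.

Suppose that the first failure is at $l=j+1$. Then

$$|y_l|\le K_2u,\qquad|\psi_l|\le K_2K_3\qquad(l\le j). \tag{7:4a}$$

For $h=\operatorname{Re}\psi$ or for $h=\operatorname{Im}\psi$, with $h^+=\beta_jh_{j+1}$, we also have

$$|(w^+,v)|<2u|h^+|/K_3. \tag{7:4b}$$

For each choice of $h$, consider the set of histories defined by $\mathcal G$ and (7:4). It meets each line in measure at most $4u/K_3$. On this set, for $|\tau|\le\delta$, the map $\mathcal T_\tau$ changes $w_0$ by at most $\delta$. It changes each $e_l$ and each $|w_l|^2$ by $O(K_2^2K_3^2u^2)$, which is less than $\delta$.

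By theorem 7:1 the probability of this set is $O(1/K_3)$. Summing over $\nu$, $j$ and the two choices of $h$, and taking $K_3$ large, proves the theorem.

## 8. The Lower Bound

With probability at least $1-1/N$, both (7:1) and (7:3) hold for every $\nu$. We assume this throughout the section.

**Theorem 8:1.** *There is a power $K_4\ge N$ of $N$ with the following property. For every $\nu$ and every $k\le N$ there is an integer $D\ge0$ such that $R_k$ has at least $D$ zeros within $O(u^{1/8})$ of $\lambda_\nu$, and*

$$\omega_\nu|R_k(\lambda_\nu+iu)|\lesssim K_4^{D}\sqrt{\rho_k}. \tag{8:1}$$

By (4:4), the inequality to be proved is $|\psi_{2k}|\lesssim K_4^D/\omega_\nu$. If $t_0>0$, then $\omega_\nu\lesssim u$. The case $2k<t_0$ thus follows from (7:3), with $D=0$.

Suppose that $t_0\le2k$, and use section 6.1 with $h=\psi$. For $l\ge t_0$ let $S_l$ be the largest of the numbers

$$|\psi_j|/|y_j|\quad(j<t_0),\qquad s_j\quad(t_0\le j\le l).$$

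Then $|\psi_j|\le S_l\alpha_j$ for $j\le l$. Since $W_{-1}=0$, formula (6:3a) gives

$$|W_l|\lesssim u\max_{j\le l}|\psi_j|. \tag{8:2}$$

We follow $S_l$ through three stages.

*The initial value.* If $t_0=0$, then $S_0\le2/|y_0|\lesssim1/\omega_\nu$. If $t_0>0$, then by (4:3) and (7:3) the numerator of $s_{t_0}$ is

$$\lesssim\big(|y_{t_0}|+\beta_{t_0-1}|y_{t_0-1}|\big)/u .$$

By (6:1) and $\alpha_{t_0}\ge u$, this is $\lesssim\alpha_{t_0}/u$. Thus in both cases $S_{t_0}\lesssim1/\omega_\nu$.

*The first rise.* Let $t_0\le l<\min(t_1,2k)$. Theorem 6:2 with $s=-1$ gives

$$K_2u\le\max_{j\le l}\alpha_j\lesssim\sqrt{d_l}+u .$$

For large $K_2$ the term $u$ can be dropped. It follows that $u/\sqrt{d_l}\lesssim1/K_2$ and, by (8:2), that $|W_l|/d_l\lesssim S_l/K_2$. The suppressed exponents in this stage do not depend on $K_2$. We fix $K_2$ so that (6:3b) gives $S_{l+1}\le(1+1/N)S_l$. Then $S_l\lesssim1/\omega_\nu$ up to $l=\min(t_1,2k)$. If $2k\le t_1$, we are done, with $D=0$.

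*The later peaks.* Let $t_1\le l<2k$. Denote by $l^*$ the last index not exceeding $l$ with $\alpha_{l^*}>u^{1/8}$; note that $l^*\ge t_1$. By (8:2),

$$|W_l|\lesssim u\,(S_{l^*}+u^{1/8}S_l).$$

Since $d_l\gtrsim u$ by (7:1), formula (6:3b) yields

$$S_{l+1}\le\big(1+O(u^{1/8})\big)S_l+O(u/d_l)\,S_{l^*}. \tag{8:3}$$

Group the indices $l$ into *stretches* having the same $l^*$. Call a stretch *deep* if it contains an index with $d_l\le\sqrt u$, and let $D$ be the number of deep stretches.

By (8:3), a stretch that is not deep multiplies $S$ by $1+O(u^{1/8})$. Within a deep stretch $S_{l^*}$ stays fixed and $u/d_l\le K_1$, so the whole stretch multiplies $S$ by at most a fixed power $K_4$ of $N$. Hence

$$|\psi_{2k}|\lesssim S_{2k}\lesssim K_4^D/\omega_\nu .$$

It remains to find the $D$ zeros. In each deep stretch choose an index at which $d_l\le\sqrt u$. Call these indices $j_1<\dots<j_D<2k$, and put $j_0=-1$.

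The interval $(j_{a-1},j_a]$ contains the first index $l^*$ of the $a$th deep stretch. Since $\alpha_{l^*}>u^{1/8}$ and $\beta_{j_a}|y_{j_a+1}|\le u^{1/4}$, this interval contains an index with $|y_l|\ge u^{1/8}/3$. Take the component of $y^{(j_{a-1},j_a]}$ in the direction of that $y_l$, and normalize it.

We obtain $D$ unit vectors $x$ with disjoint supports. By (6:2), each satisfies $\|(J_{2k}-\zeta)x\|\lesssim u^{1/8}$. The same estimate holds for all unit vectors in their span. By the minimax principle, $J_{2k}$ has at least $D$ eigenvalues within $O(u^{1/8})$ of $\zeta$. Their squares are the required zeros of $R_k$. This proves theorem 8:1.

We can now prove (3:2). For each $\nu$, let $D_\nu$ be the integer just obtained, and move $D_\nu$ of the nearby zeros of $R_k$ to the point $\lambda_\nu$. By (2:1) these groups of zeros are disjoint. Denote the new zeros by $\tilde\mu_l$, and put

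$$P(\lambda)=\prod_{l=1}^k(1-\lambda/\tilde\mu_l).$$

Let $|\lambda-\lambda_\nu|\le u/K_4$. We compare $|P(\lambda)|$ with $|R_k(\lambda_\nu+iu)|$ factor by factor. The ratio of corresponding factors is

$$\frac{\mu_l}{\tilde\mu_l}\cdot\frac{|\tilde\mu_l-\lambda|}{|\mu_l-\lambda_\nu-iu|}.$$

It is at most $1+1/K_4$ for a zero that was not moved. It is $1+O(u^{1/8})$ for a zero moved to another eigenvalue. It is at most $(1+O(u^{1/8}))/K_4$ for a zero moved to $\lambda_\nu$. Since $k\le N\le K_4$, formula (8:1) gives

$$\omega_\nu|P(\lambda)|\le3K_4^{-D_\nu}\,\omega_\nu|R_k(\lambda_\nu+iu)|\lesssim\sqrt{\rho_k}.$$

The same $P$ serves for every $\nu$, and $P(0)=1$. Therefore $M_k(u/K_4)\lesssim|r_k|$. This completes the proof of theorem 3:1.

## 9. Finite Termination and the Choice of the Start

Put $\sigma_\nu=\omega_\nu|\chi'(\lambda_\nu)|$, and let $\sigma_{\min}$ and $\sigma_{\max}$ be the least and greatest of these numbers.

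**Theorem 9:1.** *For $0<\eta\le N^{-10}$,*

$$\min(\sigma_{\min},\eta\sigma_{\max})\lesssim M_m(\eta)\lesssim\eta\sigma_{\max}. \tag{9:1}$$

By (2:1), $|\chi(\lambda_\nu+t)|$ is within a factor $2$ of $|t\chi'(\lambda_\nu)|$ when $|t|\le\eta$. The choice $P=\chi$ gives the upper bound.

Let $P$ attain $M=M_m(\eta)$. Lagrange's formula, applied to $(P-\chi)/\lambda$, gives

$$P(\lambda)=\chi(\lambda)\Big[1+\sum_\nu\frac{\lambda\,P(\lambda_\nu)}{\lambda_\nu\chi'(\lambda_\nu)(\lambda-\lambda_\nu)}\Big],\qquad\Big|\frac{P(\lambda_\nu)}{\chi'(\lambda_\nu)}\Big|\le\frac M{\sigma_\nu}.$$

Suppose that $M/\sigma_{\min}$ is below a suitable power of $1/N$, and take $\lambda=\lambda_\nu+\eta$. The terms of the sum other than the $\nu$th total at most $\frac12$ in modulus. The $\nu$th term contributes at most $4M$ to $\omega_\nu|P(\lambda)|$. Hence $M\ge\eta\sigma_\nu/4-4M$ for every $\nu$. This proves (9:1).

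We turn to theorem 3:2. A polynomial $P$ of degree less than $m$ satisfies

$$P(0)=-\sum_\nu\frac{P(\lambda_\nu)}{\lambda_\nu\chi'(\lambda_\nu)},$$

and its values $P(\lambda_\nu)$ are otherwise arbitrary. The minimizing property of the exact method therefore gives

$$|r^\circ_{m-1}|\asymp\min_\nu|E_\nu r|\,|\chi'(\lambda_\nu)|\le\sigma_{\min}. \tag{9:2}$$

Put $\Lambda=\sigma_{\max}/\sigma_{\min}$. Suppose that (3:2) holds and that the method terminates within $\varepsilon$. Then (9:1) and (9:2) give $\min(1,u\Lambda)\lesssim\varepsilon$. For large $c'$ this forces $u\Lambda\lesssim\varepsilon$.

Conversely, suppose that $|E_\nu r|\gtrsim u$ for all $\nu$. Then $|r^\circ_{m-1}|\asymp\sigma_{\min}$, and (3:1) gives $|r_m|\lesssim u\Lambda\,|r^\circ_{m-1}|$.

For a flat start $\Lambda=\Gamma$, which proves (i). For every start $u\le\omega_\nu\le2$, so that $\Lambda\gtrsim\max(1,u\Gamma)$. The reverse estimate holds when $|E_\nu r|$ is proportional to

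$$\max\Big(u,\ \frac{\min_l|\chi'(\lambda_l)|}{|\chi'(\lambda_\nu)|}\Big).$$

This proves (ii).

Hestenes and Stiefel obtained favorable propagation factors by grading the components of the start in powers of a small parameter. The argument above shows the limit of any such device in the present model. Grading can offset the variation of $|\chi'(\lambda_\nu)|$, but only over a range $1/u$, because rounding restores each missing component at the level $u$.

## 10. Examples

*Example 1.* Let $m=n=N$ and $\lambda_\nu=\nu/n$. Then

$$\Gamma=\binom{n-1}{\lfloor (n-1)/2\rfloor}.$$

Take $\varepsilon=N^{-c'}$. Within the range of theorem 3:2, termination requires $n$ binary digits from a flat start and $n/2$ from the best start, each up to a multiple of $\log n$.

If instead the eigenvalues are the zeros of a Chebyshev polynomial, transferred so as to span $[\frac12,1]$, then $\Gamma\le n$. A multiple of $\log n$ digits then suffices from a flat start.

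*Example 2.* We prove theorem 3:3. Constants in this example depend only on $\alpha$. The eigenvalues are $e^{-lh}$, $0\le l<n$, where $h=\log\kappa/(n-1)$, and (2:1) holds. Put $\eta=uN^{-c}$ and $\eta'=\eta/N$; then $\eta'\ge u^2$.

Let $P$ be admissible in (2:3). Replace each reciprocal zero by the nearest point of $[(1+\eta)^{-1},(\lambda_1-\eta)^{-1}]$. This does not increase $|P|$ on the intervals. We may thus assume that each zero $\mu$ lies in $[\lambda_1-\eta,1+\eta]$.

By Bernstein's inequality, $|P(\lambda_\nu+i\eta')|$ is at most $e$ times the maximum of $|P|$ on the $\nu$th interval. For large $\kappa$ we also have $h\sum_\nu\lambda_\nu^{-\alpha}\ge\kappa^\alpha$. On summing over the zeros, (3:3) will therefore follow from (3:2) and the estimate

$$h\sum_\nu\lambda_\nu^{-\alpha}\log\Big|1-\frac{\lambda_\nu+i\eta'}{\mu}\Big|\ge-\text{const}. \tag{10:1}$$

Put $F(t)=e^{-\alpha t}\log|1-e^t|$. A standard Mellin integral gives

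$$I=\int_{-\infty}^\infty F(t)\,dt=\frac\pi\alpha\cot\pi\alpha>0 .$$

Let $T=2\log(2/\eta')$ and $F_T=\max(F,-T)$. The derivative of $F$ is integrable away from $0$, and $F$ is monotone on each side near $0$. The total variation of $F_T$ is therefore at most $2T+\text{const}$. If $C_\alpha$ is large, the hypothesis on $n$ then ensures that every Riemann sum of $F_T$ over the whole line, with spacing $h$, is at least $I/2$.

Put $x=\log(1/\mu)$. The left side of (10:1) is at least

$$e^{\alpha x}\,h\sum_{l=0}^{n-1}F_T(x-lh).$$

In the full Riemann sum, the omitted terms with $l\ge n$ are negative. Those with $l<0$ total at most $\text{const}\cdot(2+x)e^{-\alpha x}$, since $F_T(t)\le te^{-\alpha t}$ for $t>0$. The left side of (10:1) is thus at least

$$\tfrac12Ie^{\alpha x}-\text{const}\cdot(2+x),$$

which is bounded below for $x\ge-1$. This proves theorem 3:3.

In particular, take $\kappa$ large, $u=N^{-4c}$, a flat start, and the least admissible $n$, which is proportional to $\log^2\kappa$. The exact method ends in $n$ steps. By (3:3), with probability at least $1-\kappa^{-2}$, the perturbed method needs at least $\kappa^\alpha$ steps to reach $|r_k|\le\sqrt u$. This number is exponential in $\sqrt n$.
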